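# A GENERAL RISK FORMULA AND A SPEED LIMIT FOR ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Isotonic regression with equispaced design is studied at an interior point where the regression function has a positive derivative. For every stationary integrable error sequence, the risk under a Huber-type loss is bounded above and below by increments of one function, an expected maximum of penalized partial sums. The bounds agree up to constant factors in the risk and in the sample size, and a term of order $n^{-2}$. In particular, the risks are summable over $n$ if and only if the errors are the differences of a nonnegative integrable stationary sequence. For nondegenerate stationary Gaussian errors whose covariances tend to zero, the estimator cannot converge faster than $n^{-1/2}(\log n)^{-1/4}$, and this rate is attained. For Gaussian errors with spectral density $|\lambda|^\alpha$ times a positive Lipschitz function, the estimator is minimax rate optimal over increasing bi-Lipschitz functions exactly when $\alpha\le1$.

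**1. Introduction.** Suppose that
$$y_i=m(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $m:[0,1]\to\mathbb R$ is increasing and $\{\varepsilon_i\}_{i\in\mathbb Z}$ is stationary. Fix $t_0\in(0,1)$ and indices $1\le i_n\le n$ with $|i_n-nt_0|<1$. Let $\hat m(t_0)$ be the value at $i_n$ of the increasing least squares fit, and put
$$e_n=\hat m(t_0)-m(t_0).$$
Throughout this section we assume $0<m'(t_0)<\infty$.

For i.i.d. centered errors with finite variance, $e_n$ is of order $n^{-1/3}$; see Brunk [5]. Anevski and Hössjer [1] placed this result in a general scheme. Its main hypothesis is that the rescaled partial sums converge weakly to a limit process. If that process is self similar with index $\beta$, then, apart from slowly varying factors, the rate is
$$d_n=n^{-(1-\beta)/(2-\beta)};\tag{1}$$
see Section 5 of [1]. Further limit theorems based on invariance principles were obtained in [2, 7, 23].

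We ask what determines the rate when no limit process is assumed, and how fast the estimator can be when the dependence is as favorable as possible. Define $S_0=0$ and $S_{j+1}-S_j=\varepsilon_j$ for $j\in\mathbb Z$. For integers $k\ge1$, let
$$\Psi(k)=E\max_{|j|\le k}\Big(-S_j-\frac{j^2}{k}\Big),\qquad r(k)=\frac{\Psi(2k)-\Psi(k)}{k}+\frac1{k^2}.\tag{2}$$
We use the loss $\ell(x)=\min(x^2,|x|)$ and write $R_n=E\ell(e_n)$. Lower bounds for $R_n$ thus apply also to the mean squared error.

Our first result is that, for every stationary integrable error sequence and all $n\ge A$,
$$C^{-1}r(n)\le R_n+n^{-2}\le C\,r(\lfloor n/A\rfloor),\tag{3}$$
where $A$ and $C$ do not depend on the law of the errors. No mixing, ergodicity or self similarity is required. Summing (3) gives a barrier at the parametric rate: $\sum R_n=\infty$ unless $E\inf_jS_j>-\infty$.

Our second result concerns nondegenerate Gaussian errors with covariances tending to zero. For these, $e_n$ is not of smaller order in probability than
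$$n^{-1/2}(\log n)^{-1/4}\tag{4}$$
along any subsequence. The bound is attained by differences of Gaussian white noise, for which a kernel estimator has rate $n^{-3/5}$. Thus the rate optimality of isotonic regression for independent data (cf. [6]) can fail by a power of $n$ for 1-dependent Gaussian data.

Upper bounds in terms of maximal partial sums or averages go back at least to Zhang [22]; see also [21]. They involve the size of a maximum, whereas (3) involves its increment, which can be of smaller order. Exact risks for a constant signal with exchangeable errors are given in [20]. Recent work treats instance-specific global rates [19] and heteroscedastic errors [3]. We know of no earlier two-sided bound for arbitrary stationary errors, nor of an earlier proof that (4) is a general lower bound.

Several ideas come from elsewhere. Slopes of convex minorants also solve the inviscid Burgers equation. There the mean energy is the time derivative of the mean potential, which is the model for (3), and saturation of the decay rate at spectral exponent one is familiar; see [12]. The rate (4) corresponds to Kida's law [14], derived rigorously for a class of stationary Gaussian potentials in [16]. Our Theorem 3 is a lattice version of that result, included to establish sharpness. Controlling fluctuations by increments of an expected maximum is an idea of Dekking and Host [8]. Lemma B.1 is related to the anti-concentration inequalities of Nazarov [17] and of Belloni, Fang and Shen [4].

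Section 2 proves (3), and Section 3 treats Gaussian errors. Section 4 compares the resulting rates with minimax rates, and Section 5 discusses the scope of the results. Auxiliary proofs are in the appendices.

**2. Risk bounds.** We use two assumptions.

ASSUMPTION A1 (Regression function). The function $m$ is increasing and, for some $0<\kappa_1\le\kappa_2$,
$$\kappa_1|t-t_0|\le|m(t)-m(t_0)|\le\kappa_2|t-t_0|,\qquad t\in[0,1].$$

ASSUMPTION A2 (Errors). The sequence $\{\varepsilon_i\}$ is strictly stationary and $E|\varepsilon_0|<\infty$.

Assumption A1 holds for every increasing $m$ with $0<m'(t_0)<\infty$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $t_0,\kappa_1,\kappa_2$ and may change between occurrences.

By stationarity we may renumber the observations so that $i_n$ becomes $0$. Then $e=e_n$ is the fitted value at $0$ for the data $\theta_i+\varepsilon_i$, where
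$$\theta_i=m((i_n+i)/n)-m(t_0),\qquad 1-i_n\le i\le n-i_n.$$
Let $J^-=\{1-i_n,\dots,0\}$, $J^+=\{1,\dots,n+1-i_n\}$ and $J=J^-\cup J^+$. Each of $J^\pm$ has at least $\delta n$ elements, where $\delta=\min(t_0/2,1-t_0)$. On $J$ define $D_0=0$, $D_{j+1}-D_j=\theta_j$ and $Y=S+D$. Assumption A1 gives
$$|\theta_i|\le\frac{\kappa_2(|i|+1)}n,\qquad |D_j|\le\frac{2\kappa_2j^2}n,\qquad D_j\ge\frac{\kappa_1j^2/4-C}{n}.\tag{5}$$

The error $e$ is the slope on $(0,1)$ of the greatest convex minorant of $Y$ (cf. [18]), that is,
$$e=\max_{a\in J^-}\min_{b\in J^+}\frac{Y_b-Y_a}{b-a}.\tag{6}$$
Hence there are $u\in J^-$ and $v\in J^+$ such that
$$Y_u-eu=Y_v-ev=\min_{j\in J}(Y_j-ej).\tag{7}$$
Choose them closest to the origin, and put $w=\max(v,1-u)$.

A superscript $(h)$ indicates that a quantity is computed from the shifted errors $\{\varepsilon_{i+h}\}$, with $\theta$ and $J$ unchanged. This does not affect its law. By *reflection* we mean replacing $(\theta_i,\varepsilon_i)$ by $(-\theta_{-i},-\varepsilon_{-i})$. Reflection preserves the properties above, changes $S_j$ to $S_{1-j}-S_1$ and $e$ to $-e$, and interchanges $v$ and $1-u$. Finally, write
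$$M(B)=\max_{j\in B}(-S_j),\qquad M_L=M([-L,L]),\qquad Q(k)=\max_{|j|\le k}(-S_j-j^2/k).$$
Thus $Q$ is increasing and $\Psi(k)=EQ(k)$.

The following proposition, proved in Appendix A, says that the fit is unlikely to be accurate at $t_0$ when it is constant on a long interval containing $t_0$.

PROPOSITION 1. *Under Assumptions* A1 *and* A2, *for $x\ge0$, integers $L\ge1$ and $y\ge C$,*
$$P(n|e|\le x,\ w>L)\le C(1+x)/L,\tag{8}$$
$$P(w>y)\le4P(n|e|>cy).\tag{9}$$

THEOREM 1. *Under Assumptions* A1 *and* A2, *there are an integer $A$ and a constant $C$, depending only on $t_0,\kappa_1,\kappa_2$, such that* (3) *holds for all $n\ge A$.*

PROOF. (i) (The lower bound) Let $K$ attain the maximum defining $Q(2n)$. We first show that
$$EK^2\le C(1+n^2R_n).\tag{10}$$
Put $c_0=\min\{1/4,\delta/2,1/(4\kappa_2)\}$. Suppose $K>0$, and let $h$ be an integer such that $d=K-h$ satisfies $0<d\le c_0K$. Then $d\in J^+$. We claim that
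$$w^{(h)}>c_0K\quad\text{or}\quad n|e^{(h)}|\ge K/4.\tag{11}$$
If the first alternative fails, then $j=h+u^{(h)}$ lies in $[0,K)$. The maximality of $K$ gives
$$\frac{S_K-S_j}{K-j}\le-\frac{K+j}{2n}\le-\frac K{2n}.$$
Apply (7) to the shifted errors at the points $u^{(h)}$ and $d$. Since $\theta$ is increasing,
$$e^{(h)}\le\frac{S_K-S_j}{K-j}+\theta_{d-1}\le-\frac K{2n}+\frac{\kappa_2d}n\le-\frac K{4n},$$
which proves (11).

If $L\ge1/c_0$ is an integer and $L\le K<2L$, then (11) holds for at least $c_0L/2$ integers $h\in[0,2L)$. Taking the expectation of their number, and using (9), we get for $L\ge C$
$$P(L\le K<2L)\le\frac4{c_0}\{P(w>c_0L)+P(n|e|\ge L/4)\}\le CP(n|e|>cL).$$
Negative $K$ is handled by reflection. Multiplying by $L^2$ and summing over dyadic $L\le2n$ gives $EK^2\le C+Cn^2E\min(e^2,1)$, and hence (10).

If $|K|\le n$, then $Q(2n)-Q(n)\le K^2/(2n)$. To treat $|K|>n$, note that (5) and (7) imply, for every $h$,
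$$|M(h+J^+)-M(h+J^-)|\le Cn(1+|e^{(h)}|).$$
An integer interval containing $[-n,n]$, with right endpoint $h$, contains $h+J^-$. Adjoining $h+J^+$ therefore raises its maximum by at most $Cn(1+|e^{(h)}|)$. The interval can be extended to the left in the same way. Starting from $[-n,n]$, at most $2\lceil1/\delta\rceil$ such steps cover $[-2n,2n]$. Consequently,
$$Q(2n)-Q(n)\le M_{2n}-M_n+n\le Cn+Cn\sum_h\ell(e^{(h)}),$$
where the sum runs over at most $C$ deterministic shifts. When $|K|>n$ we have $n\le K^2/n$. Combining the two cases,
$$\Psi(2n)-\Psi(n)\le C\,EK^2/n+CnR_n,$$
and (10) gives the lower bound.

(ii) (The upper bound) Fix an integer $A\ge\max(4/\delta,24\kappa_2)$ and put $k=\lfloor n/A\rfloor$. Fix an integer $A'$ such that $k'=A'k\ge n\max(1,8/\kappa_1)$ for all $n\ge A$. For $x\ge C_0/n$, with $C_0$ a large constant, set
$$L=\lfloor n\min(x,1)/A\rfloor,\qquad h=2L+1.$$
Every $j\in[h-L,h+L]$ belongs to $J^+$ and satisfies $L+1\le j\le nx/(4\kappa_2)$. In particular $D_j\le xj/2$.

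If $e>x$, then (7) gives $Y_j-Y_u\ge xj$ for these $j$. By (5),
$$-S_u\ge M([h-L,h+L])+\frac{x(L+1)}2+\frac{\kappa_1u^2/4-C}n.$$
For large $C_0$ we have $C/n\le x(L+1)/8$. Moreover, $|u-h|\le k'$ and
$$\frac{(u-h)^2}{k'}\le\frac{2u^2+2h^2}{k'}\le\frac{\kappa_1u^2}{4n}+\frac{x(L+1)}8.$$
Thus $e>x$ implies $Q^{(h)}(k')\ge M_L^{(h)}+x(L+1)/4$. By stationarity and reflection,
$$P(|e|>x)\le2P\big(Q(k')\ge M_L+x(L+1)/4\big).\tag{12}$$

On the last event, every maximizer in $Q(k')$ has absolute value at least $L+1$, so that
$$Q(2k')-Q(k')\ge\frac{(L+1)^2}{2k'}\ge cn\min(x,1)^2.$$
If $x>1$, then $L=k$, and on the same event $Q(k')-Q(k)\ge Q(k')-M_k\ge cnx$. In either case $Q(2k')-Q(k)\ge cn\ell(x)$. Integrating (12) with respect to $d\ell(x)$ gives
$$R_n\le Cn^{-2}+Cn^{-1}\{\Psi(2A'k)-\Psi(k)\}.$$
By Lemma A.2, this is at most $Cr(k)$. $\square$

If $\Psi$ is regularly varying with positive index, Theorem 1 gives $R_n\asymp\Psi(n)/n$. The index $\beta/(2-\beta)$ corresponds to (1). At the other extreme we obtain the following characterization.

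COROLLARY 1. *Under Assumptions* A1 *and* A2, *the following are equivalent:*

(i) $\sum_nR_n<\infty$;

(ii) $E\inf_{j\in\mathbb Z}S_j>-\infty$;

(iii) *$\varepsilon_j=\eta_{j+1}-\eta_j$ for a stationary sequence with $\eta_j\ge0$ and $E\eta_0<\infty$.*

*In particular, $\sum_nR_n=\infty$ if $P(\sup_i|\varepsilon_i|=\infty)>0$ and $\{\varepsilon_i\}$ has the same law as $\{-\varepsilon_i\}$ or as $\{\varepsilon_{-i}\}$.*

PROOF. We have
$$\sum_k\frac{\Psi(2k)-\Psi(k)}k=\sum_s\{\Psi(s+1)-\Psi(s)\}\sum_{s/2<k\le s}\frac1k,$$
and the inner sum lies in $[1/2,1]$. By Theorem 1, (i) holds if and only if $\Psi$ is bounded. By monotone convergence, this is (ii). Given (ii), take $\eta_j=S_j-\inf_iS_i$ to obtain (iii). Given (iii), $S_j\ge-\eta_0$, so (ii) holds. Under either symmetry, (ii) also forces $\sup_jS_j<\infty$ a.s., and then $\sup_i|\varepsilon_i|<\infty$ a.s. $\square$

NOTE 1. Let $\varepsilon_j=\eta_{j+1}-\eta_j$ with $\{\eta_j\}$ i.i.d.

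(a) If $\eta_0$ is exponential, the risks are summable for the errors $\{\varepsilon_j\}$ but not for $\{-\varepsilon_j\}$. These two sequences have the same marginal law and the same covariances.

(b) If $\eta_0$ is symmetric, integrable and unbounded, the series diverges. By Theorem 1 its $n$th partial sum is $O(1+E\max_{|j|\le2n}\eta_j)$, so the divergence can be arbitrarily slow.

(c) If $\eta_0$ is uniform on $\{0,1\}$, then $\eta_0-G^2/k\le Q(k)\le\eta_0$, where $G$ is the distance from $0$ to the nearest zero of $\eta$. Hence $R_n=O(n^{-2})$.

**3. Gaussian errors.** For Gaussian errors we obtain an explicit barrier, which holds in probability and along every subsequence.

3.1. *The lower bound.* It suffices that the errors have a Gaussian component.

THEOREM 2. *Suppose Assumptions* A1 *and* A2 *hold and $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where the two sequences are stationary and independent of each other. Assume that $\{\varepsilon'_i\}$ is centered Gaussian, with positive variance and $\operatorname{Cov}(\varepsilon'_0,\varepsilon'_k)\to0$. Let $\sigma_q^2=\operatorname{Var}(\sum_{i=1}^q\varepsilon_i')$ and $\sigma_*=\sup_q\sigma_q\in(0,\infty]$. Then, for every $x>0$,*
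$$\limsup_{n\to\infty}P\big(n^{1/2}(\log n)^{1/4}|e_n|\le x\big)\le Cx^{1/2}\sigma_*^{-1/4},$$
*where $C$ depends only on $t_0,\kappa_1,\kappa_2$.*

PROOF. Fix $q$ with $\sigma_q>0$, and put $N=(n\sigma_q)^{1/2}(\log n)^{-1/4}$. It suffices to prove that
$$\limsup_{n\to\infty}P(n|e|\le zN)\le C\sqrt z,\qquad0<z\le1.\tag{13}$$
Indeed, this bound is trivial for $z>1$, so we may take $z=x\sigma_q^{-1/2}$ and optimize over $q$.

Let $L=\lceil\sqrt zN\rceil$ and $p=\lceil1/\sqrt z\rceil$. By (8),
$$P(n|e|\le zN,\ w>L)\le C\sqrt z+o(1).\tag{14}$$
Define the sets of integers
$$B_0=[-L,L],\qquad B_1=\bigcup_{0<|i|\le p}(B_0+3iL),$$
and put $\Delta=M(B_0)-M(B_1)$. For large $n$ both sets lie in $[-16N,16N]$, and hence in $J$. If $w\le L$, then $u\in B_0$. Therefore (5) and (7) show that
$$n|e|\le zN,\ w\le L\quad\Longrightarrow\quad\Delta\ge-\frac{CN^2}n=-\frac{C\sigma_q}{\sqrt{\log n}}.\tag{15}$$
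The shifts of the event $\{\Delta>0\}$ by $0,3L,\dots,3pL$ are disjoint, so
$$P(\Delta>0)\le1/(p+1)\le\sqrt z.\tag{16}$$

It remains to compare the events in (15) and (16). Let $S'$ denote the partial sums of $\varepsilon'$, and set
$$G_i=S'_{i-q}-2S'_i+S'_{i+q},\qquad\Gamma(k)=\operatorname{Cov}(S'_q,\ S'_{k+q}-S'_k).$$
With $V(k)=\operatorname{Var}S'_k$, we have $2\Gamma(k)=V(k-q)-2V(k)+V(k+q)$. Polarization then gives
$$\operatorname{Cov}(G_i,\ -S'_j+S'_k)=\Gamma(i-j)-\Gamma(i-k).$$
Also $\Gamma\le\Gamma(0)=\sigma_q^2$, $\Gamma(k)\to0$ and $\operatorname{Var}G_i\le4\sigma_q^2$.

The distance between $B_0$ and $B_1$ tends to infinity. For large $n$ we may thus apply Lemma B.1 to $X=-S$, conditionally on $\varepsilon''$, with
$$\gamma=\sigma_q^2/2,\qquad b=4\sigma_q\sqrt{\log n},\qquad\lambda=16\sqrt{\log n}/\sigma_q.$$
A union bound gives $E(\max_{B_0}G_i-b)_+\to0$. Averaging over $\varepsilon''$ and using (16),
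$$E\min(e^{\lambda\Delta},1)\le2\sqrt z+o(1).$$
On the event on the right of (15), $\lambda\Delta\ge-16C$. By Markov's inequality, its probability is at most $C\sqrt z+o(1)$. Together with (14), this proves (13). $\square$

NOTE 2. By Note 1(c), the Gaussian hypothesis cannot be dropped. Nor can the hypothesis on the covariances. If $\varepsilon_i=(-1)^iZ$ with $Z$ standard normal, then $Q(2k)-Q(k)\le1/k$, and $R_n=O(n^{-2})$.

3.2. *Attainment of the bound.* By Theorem 2, the rate (4) is possible only if $\sigma_*<\infty$. A slightly stronger condition is sufficient. Here and in Section 4, constants may depend on the law of the errors, and spectral densities are normalized by $\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=\int_{-\pi}^\pi\cos(k\lambda)f(\lambda)\,d\lambda$.

THEOREM 3. *Let $m$ be increasing with $\mu=m'(t_0)\in(0,\infty)$. Let the errors be stationary centered Gaussian with spectral density $f$. Assume that $g(\lambda)=f(\lambda)/(2-2\cos\lambda)$ belongs to $L^p[-\pi,\pi]$ for some $p>1$, and that $\tau^2=\int g>0$. Then*
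$$n^{1/2}(\log n)^{1/4}e_n\xrightarrow{\mathcal L}N(0,\mu\tau).$$

PROOF. We may write $-S_j=\tau(\zeta_j-\zeta_0)$, where $\{\zeta_j\}$ is stationary standard Gaussian with spectral density $g/\tau^2$. By the Hausdorff–Young inequality, its correlations satisfy $\sum|\rho_k|^s<\infty$ for some finite $s\ge2$. In particular $\bar\rho=\sup_{k\ge1}|\rho_k|<1$.

Put $N=(n\tau/\mu)^{1/2}(\log n)^{-1/4}$ and define $b$ by $NP(\zeta_0>b)=1$. Then $b\sim\sqrt{\log n}$ and $e^{-b^2}\le CN^{-2}\log N$. The variables $\xi_j=b(\zeta_j-b)$ satisfy
$$NP(\xi_j>y)\to e^{-y}\ \text{ locally uniformly},\qquad NP(\xi_j>y)\le e^{-y}\ \text{ for }y\ge0.\tag{17}$$
Fix $z\in\mathbb R$, and let
$$a=z\mu N/n,\qquad g_n(j)=b(D_j-aj)/\tau,\qquad W_n^\pm=\max_{j\in J^\pm}\{\xi_j-g_n(j)\}.$$
By (6), $\{e<a\}=\{W_n^+>W_n^-\}$.

Differentiability of $m$ at $t_0$ gives $g_n(\lfloor xN\rfloor)\to x^2/2-zx$ locally uniformly. By (5), $g_n(j)\ge c(j/N)^2$ for $|j|\ge HN$ when $H$ and $n$ are large. By (17) and a union bound, the probability that such an index has $\xi_j-g_n(j)$ above a fixed level tends to zero as $n\to\infty$ and then $H\to\infty$.

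For $|j|\le HN$ we use the normal comparison lemma ([15], Theorem 4.2.1). For levels $b_j\ge b_*>0$, it states that
$$\Big|P(\zeta_j\le b_j\text{ for all }j)-\prod_jP(\zeta_j\le b_j)\Big|\le C_{\bar\rho}\sum_{i<j}|\rho_{j-i}|\exp\Big(-\frac{b_*^2}{1+|\rho_{j-i}|}\Big).$$
Our levels are $b+O(1/b)$. For fixed $H$, the bound is therefore of order at most
$$N\sum_{1\le k\le2HN}|\rho_k|\,(N^{-2}\log N)^{1/(1+|\rho_k|)}.$$
There are $O((\log N)^s)$ indices with $|\rho_k|>1/\log N$, and each contributes $O(N^{-c})$. By Hölder's inequality, the others contribute $O(N^{-1/s}\log N)$ in total.

It now follows from (17) that
$$P(W_n^-\le y_-,\ W_n^+\le y_+)\to\exp(-I_-e^{-y_-}-I_+e^{-y_+}),\qquad I_\pm=\int_{\mathbb R_\pm}e^{zx-x^2/2}\,dx.$$
The limit is a pair of independent Gumbel variables. Hence $P(e<z\mu N/n)\to I_+/(I_-+I_+)$, which is the standard normal distribution function at $z$. $\square$

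In this setting $\sqrt2\tau\le\sigma_*\le2\tau$. Thus both the rate and the scale $\sigma_*^{1/2}$ in Theorem 2 are sharp.

**4. Spectral behavior and rates of convergence.** Let $\mathcal M$ be the class of functions whose difference quotients all lie in $[\kappa_1,\kappa_2]$, where $0<\kappa_1<\kappa_2$. Rates are understood in probability. The minimax calculation below is standard (cf. [10, 13]), and we include it to cover all exponents.

COROLLARY 2. *Let the errors be stationary centered Gaussian with spectral density $|\lambda|^\alpha f_0(\lambda)$, where $\alpha>-1$ and $f_0$ is positive and Lipschitz on $[-\pi,\pi]$. The minimax rate for estimating $m(t_0)$ over $\mathcal M$ is $n^{-(1+\alpha)/(3+\alpha)}$. Isotonic regression attains this rate if and only if $\alpha\le1$.*

PROOF. (i) (The minimax rate) Let $L=\lceil n^{2/(3+\alpha)}\rceil$. Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\chi(0)>0$. Summation by parts gives, for every $p$,
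$$\Big|\sum_j\chi(j/L)e^{\mathrm ij\lambda}\Big|\le C_pL(1+L|\lambda|)^{-p},\qquad|\lambda|\le\pi.$$
The local average with weights proportional to $\chi(j/L)$ therefore has variance $O(L^{-1-\alpha})$. Its bias is $O(L/n)$, so it attains the stated rate.

For the lower bound, take $m_0$ linear with slope $(\kappa_1+\kappa_2)/2$. Fix an integer $q\ge\max(\alpha,0)$ and put
$$m_1(t)=m_0(t)+\frac{cL}n\sum_{k=0}^q(-1)^k\binom qk\chi\Big(\frac{nt-i_n}L-k\Big).$$
For small $c$, $m_1\in\mathcal M$, and $m_1(t_0)-m_0(t_0)\asymp L/n$. The Fourier transform $F$ of the difference at the design points satisfies
$$|F(\lambda)|\le C_p(L^2/n)(L|\lambda|)^q(1+L|\lambda|)^{-p}.$$
The Kullback–Leibler divergence is at most $C\int|F|^2/f\le CL^{3+\alpha}/n^2=O(1)$, and the two-point method applies.

(ii) (The case $\alpha\le1$) If $L\ge1$ and $Q(k')>M_L$, then $M_{2^{i+1}L}-M_L>4^iL^2/k'$ for some $i\ge0$. Hence (12) and Markov's inequality give, uniformly over $\mathcal M$, for $C/n\le x\le1$ and $L=\lfloor nx/A\rfloor$,
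$$P(|e|>x)\le\frac C{nx^2}\sum_{i\ge0}4^{-i}E(M_{2^{i+1}L}-M_L).\tag{18}$$

If $\alpha<1$, put $\beta=(1-\alpha)/2$. Then $\operatorname{Var}S_k\le Ck^{2\beta}$, and Sudakov–Fernique comparison with fractional Brownian motion gives $EM_L\le CL^\beta$. The bound (18) becomes $Cn^{\beta-1}x^{\beta-2}$, which yields the rate.

If $\alpha=1$, then $\operatorname{Var}S_k=2\sigma^2\log k+O(1)$ with $\sigma^2=2f_0(0)$. Consider the centered Gaussian field on $\{0,\dots,N-1\}$ with covariance $\log N-\log(1+|i-j|)$, which exists by Pólya's criterion. By Theorem 1.2 of [9], its expected maximum is $a_N+O(1)$, where
$$a_N=\sqrt2\log N-\frac3{2\sqrt2}\log\log N.$$
For a large fixed integer $B$ and all $k\ge1$,
$$\operatorname{Var}S_k\le2\sigma^2\log(1+Bk),\qquad\operatorname{Var}S_{Bk}\ge2\sigma^2\log(1+k).$$
Sudakov–Fernique comparison in both directions gives $EM_L=\sigma a_L+O(1)$. Thus $E(M_{2^{i+1}L}-M_L)\le C(i+1)$, and (18) is at most $C/(nx^2)$.

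(iii) (The case $\alpha>1$) Here $(1+\alpha)/(3+\alpha)>1/2$, so Theorem 2 excludes the minimax rate at every $m\in\mathcal M$. $\square$

For $\alpha>1$ the spectral condition of Theorem 3 holds as well. Table 1 collects the rates. The isotonic entries are worst-case rates over $\mathcal M$ in the first two rows, and the rate at each $m\in\mathcal M$ differentiable at $t_0$ in the last.

TABLE 1. *Rates for Gaussian errors with spectral density $|\lambda|^\alpha f_0(\lambda)$*

| Exponent | Minimax rate | Isotonic regression |
|---|---|---|
| $-1<\alpha<1$ | $n^{-(1+\alpha)/(3+\alpha)}$ | $n^{-(1+\alpha)/(3+\alpha)}$ |
| $\alpha=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha>1$ | $n^{-(1+\alpha)/(3+\alpha)}$ | $n^{-1/2}(\log n)^{-1/4}$ |

**5. Concluding remarks.** The exponent in (1) tends to $1/2$ as $\beta\downarrow0$. Theorem 2 shows that this limitation belongs to the estimator itself. For Gaussian errors with vanishing covariances, no extension of the scheme in [1] can improve on $n^{-1/2}$ by more than the factor $(\log n)^{-1/4}$.

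The lower bounds in Theorem 1 and Corollary 1 concern expected loss. We do not claim corresponding bounds in probability for arbitrary stationary errors. We have also not treated $m'(t_0)=0$, other designs, or the limit law at $\alpha=1$. For the last of these, see the predictions for Burgers turbulence in [11].

## APPENDIX A: PROOFS OF AUXILIARY RESULTS FOR SECTION 2

LEMMA A.1. *Put $h_0=2\kappa_2/\kappa_1$ and $\kappa=\kappa_1/(4h_0)$. Let $a\le0\le b$ and $h\ge h_0$ be integers such that $\theta_a$ and $\theta_{b+h}$ are defined. Then*
$$\frac1{b-a+1}\sum_{i=a}^b(\theta_{i+h}-\theta_i)\ge\frac{\kappa h}n.$$

PROOF. Let $p$ and $p'$ be the smaller and the larger of $h$ and $b-a+1$. The sum equals
$$\sum_{s=0}^{p-1}(\theta_{a+s+p'}-\theta_{a+s}),$$
and all its terms are nonnegative. In term $s$, the upper design point lies to the right of $t_0$, and the lower one lies to the left of $t_0+(s+1)/n$. By Assumption A1, the term is at least $(\kappa_1p'-\kappa_2(s+1))/n$.

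This is at least $\kappa_1p'/(2n)$ when $s+1\le p'/h_0$. There are $\min(p,\lfloor p'/h_0\rfloor)\ge p/(2h_0)$ such terms. Since $pp'=h(b-a+1)$, the lemma follows. $\square$

PROOF OF PROPOSITION 1. Suppose $h_0\le h<v$, and put $b=v-1-h$. For every $a\in J^-$, Lemma A.1 and (7) give
$$\frac1{b-a+1}\sum_{i=a}^b(\theta_i+\varepsilon_{i+h})\le\frac{Y_v-Y_{a+h}}{v-a-h}-\frac{\kappa h}n\le e-\frac{\kappa h}n.$$
By (6), therefore, $e^{(h)}\le e-\kappa h/n$.

Let $\mathcal E=\{n|e|\le x,\ v>L\}$, and let $H$ be the least integer exceeding $\max(h_0,2x/\kappa)$. We have shown that
$$\mathcal E\subset\{ne^{(h)}<-x\},\qquad H\le h\le L.\tag{19}$$
It follows that the shifts of $\mathcal E$ by $0,H,\dots,\lfloor L/H\rfloor H$ are disjoint. Hence $P(\mathcal E)\le H/L$, and reflection gives (8).

Next take $x=\kappa L/4$. For $L\ge C$ we have $H\le L$, so (19) yields $P(\mathcal E)\le P(n|e|>x)$. Thus $P(v>L)\le2P(n|e|>\kappa L/4)$, and reflection gives (9). $\square$

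The next lemma expresses an approximate concavity of $\Psi$. It is a lattice counterpart of the decay of convex entropies for scalar conservation laws.

LEMMA A.2. *Under Assumption* A2, *for all integers $k,B\ge1$,*
$$\Psi(Bk)-\Psi(k)\le(B-1)\{\Psi(2k)-\Psi(k)\}+B/k.$$

PROOF. Consider random functions $f$ on $\mathbb Z$ with integrable values and stationary increments. For real $a$, define
$$T_af(j)=\max\{f(j),f(j+1)-a\}$$
and the gain
$$\gamma_a(f)=E\{T_af(0)-f(0)\}=E(f(1)-f(0)-a)_+.$$
The operators $T_a$ commute. They preserve this class of functions and the mean increment. If $a\le b$, then
$$T_bT_af(0)=\max\{f(0),f(1)-a,f(2)-a-b\}\le T_af(0)+(f(2)-f(1)-b)_+,$$
so $\gamma_b(T_af)\le\gamma_b(f)$. Commutativity gives
$$\gamma_a(f)+\gamma_b(T_af)=\gamma_b(f)+\gamma_a(T_bf),$$
so also $\gamma_a(T_bf)\le\gamma_a(f)$. Thus none of these operators increases any gain.

Now let $Tf(j)=\max_{|i|\le k}\{f(j+i)-i^2/k\}$. The increments $a_i=(2i-1)/k$, $-k<i\le k$, of the penalty are increasing. Hence the composition of the $T_{a_i}$ maps $f$ to $Tf(\cdot+k)+k$.

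It follows that $E\{Tf(0)-f(0)\}$ is a sum of $2k$ gains, plus a constant determined by $k$ and the mean increment. Replacing $f$ by $Tf$ increases none of these gains. Therefore $\psi(b)=E[T^b(-S)(0)]$ is concave in the integer $b$.

If $|j|\le bk$, the least value of $\sum_{i=1}^bj_i^2$ over integers $|j_i|\le k$ with sum $j$ lies between $j^2/b$ and $j^2/b+b/4$. Consequently $\psi(1)=\Psi(k)$ and
$$\Psi(bk)-b/(4k)\le\psi(b)\le\Psi(bk).$$
The lemma follows from $\psi(B)-\psi(1)\le(B-1)\{\psi(2)-\psi(1)\}$. $\square$

## APPENDIX B: BOUND ON THE DIFFERENCE OF GAUSSIAN MAXIMA

LEMMA B.1. *Let $B_0,B_1\subset\mathbb Z$ be disjoint, finite and nonempty. Let $\{X_j\}_{j\in B_0\cup B_1}$ and $\{G_i\}_{i\in B_0}$ be jointly Gaussian, with the $G_i$ centered. Suppose that*
$$\operatorname{Cov}(G_i,X_j-X_k)=\Gamma(i-j)-\Gamma(i-k),$$
*where $\Gamma\le\Gamma(0)$, and that $\Gamma(0)-\Gamma(i-j)\ge\gamma>0$ for $i\in B_0$, $j\in B_1$. Put $\Delta=\max_{B_0}X-\max_{B_1}X$. Then, for $b>0$ and $\lambda=2b/\gamma$,*
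$$E\min(e^{\lambda\Delta},1)\le2P(\Delta>0)+b^{-1}E(\max_iG_i-b)_+.$$

PROOF. For $\nu>0$, let $p$ and $p'$ be the probability vectors proportional to $e^{\nu X_j}$ on $B_0$ and $B_1$, respectively. Put
$$\Delta_\nu=\nu^{-1}\log\sum_{B_0}e^{\nu X_j}-\nu^{-1}\log\sum_{B_1}e^{\nu X_j},$$
$$U_\nu=\sum_{i,j\in B_0}p_ip_j\Gamma(i-j),\qquad U'_\nu=\sum_{i\in B_0,\,j\in B_1}p_ip'_j\Gamma(i-j).$$
Let $\phi:\mathbb R\to[0,1]$ be increasing, with a bounded continuous derivative. The functions $p_i\phi(\Delta_\nu)$ depend only on differences of the $X_j$. Gaussian integration by parts therefore gives
$$E\sum_{i\in B_0}G_ip_i\phi(\Delta_\nu)=E[\phi'(\Delta_\nu)(U_\nu-U'_\nu)]+\nu E[\phi(\Delta_\nu)(\Gamma(0)-U_\nu)].$$
The last term is nonnegative, and $U'_\nu\le\Gamma(0)-\gamma$.

Almost surely, a tie $X_i=X_j$ with $i,j\in B_0$ occurs only when $X_i-X_j$ has variance zero. In that case $\Gamma(i-j)=\Gamma(0)$. Thus $U_\nu\to\Gamma(0)$ a.s. as $\nu\to\infty$. By dominated convergence,
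$$\gamma E\phi'(\Delta)\le bE\phi(\Delta)+E(\max_iG_i-b)_+.\tag{20}$$

For $i\in B_0$ and $j\in B_1$, the variable $X_i-X_j$ has covariance at least $\gamma$ with $G_i$, and so is nondegenerate. Hence $\Delta$ has no atoms, and (20) extends by mollification to $\phi(x)=\min(e^{\lambda x},1)$. For this function, the left side of (20) equals $2b\{E\phi(\Delta)-P(\Delta>0)\}$. Rearranging proves the lemma. $\square$
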